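# POLYNOMIAL-TIME CERTIFICATION OF MULTI-STEP LOGICAL COMPUTATION IN TRANSFORMERS WITH DENSE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A correct interpretation of a Transformer does not come with a proof, because a proof must cover exponentially many logical states. Existing certificates for multi-step Horn deduction avoid this enumeration by relying on local or prescribed structure in the weights. We show that accuracy can replace this structure. Given arbitrary weights and a linear code for the logical state at each sublayer boundary, a deterministic polynomial-time algorithm bounds the worst-case error and Jacobian over all states within a factor $N^{O(\log n)}$. Here $n$ counts logical registers and $N$ is the instance size. The algorithm covers SiLU and gated feed-forward sublayers, RMS normalization with nearly orthogonal codes, and any number of softmax heads of bounded size. It certifies, for every horizon, each such Transformer that performs and corrects its logical updates to $O(\log N\log n)$ bits.

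The main step is an inequality for low-rank tensors. A semidefinite program of polynomial size approximates the largest absolute entry of a sum of $S$ rank-one tensors of order $n$ within a factor $S^{\lceil\log_2 n\rceil}$, however much the terms cancel. The earlier polynomial-time guarantees known to us are exponential in $n$. Conversely, unless P = NP, certification requires $\Omega(\log N)$ bits of accuracy. Even $n$ bits do not suffice if a boundary is left uninterpreted, a head is unbounded, or the code is far from orthogonal.

## 1 INTRODUCTION

A Transformer may execute a logical program faithfully without there being any evident way to prove it. An interpretation relates activations to logical states and predicts the effect of each layer (Geiger et al., 2021). With $n$ facts, the prediction concerns $2^n$ states, and a failure may be confined to one of them. Exact certification can require exponentially many labeled examples (Back de Luca & Fountoulakis, 2026). Verification from the weights is coNP-hard in general (Katz et al., 2017) and undecidable for unbounded iteration (Bournez et al., 2026). In small trained Transformers, however, Gross et al. (2024) observe that mechanistic understanding allows shorter proofs. We ask whether an accurate interpretation can always be turned into a proof in polynomial time, whatever the weights are.

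Anonymous (2027) reduces correctness at every horizon to two one-step quantities: the error at reference states and the Jacobian near them. That paper bounds them efficiently in two situations. Either each coordinate has a local expression with a separately certified remainder, or the weights match a prescribed construction. Compiled Transformers are similarly correct by design (Giannou et al., 2023; Lindner et al., 2023). For unrestricted weights the remainder is the entire difficulty. Every hidden unit may be large and depend on every fact, with the correct update appearing only after cancellation in their sum.

General convex relaxations give valid bounds (Raghunathan et al., 2018; Salman et al., 2019), but they come with no guarantee of being small when the true error is small. Exact cancellation can be detected by identity testing (Raz & Shpilka, 2005) or by summing products of units over all inputs (Williams, 2018). Passing from the mean square to the maximum, however, loses a factor $2^{n/2}$. The $2q$th moment loses $2^{n/2q}$ at a cost exponential in $q$; see Barvinok (2002) for this method and Reynolds et al. (2017) for a related iteration on low-rank tensors. Enclosing matrix products in ellipsoids loses the square root of the dimension at every factor (Blondel et al., 2005). We know of no earlier polynomial-time method for this problem with a loss subexponential in $n$.

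We prove four results. **First**, for commuting matrix products, the best sequence of ellipsoids loses only $\lceil\log_2 n\rceil$ factors of the dimension. **Second**, this gives worst-case bounds for native sublayers with arbitrary dense weights, within a quasi-polynomial factor. **Third**, these bounds yield invariant neighborhoods for every sufficiently accurate Transformer in the class. **Fourth**, the required accuracy is optimal up to a factor $O(\log n)$ in the number of bits, and the restrictions on boundaries, heads and codes cannot be dropped, unless P = NP.

## 2 LOGICAL REGISTERS AND NATIVE SUBLAYERS

**Logical specification.** The decoder applies sublayers $F_0,\dots,F_{L-1}:\mathbb R^d\to\mathbb R^d$ cyclically to one live residual, with fixed caches. Boundary $t$ precedes $F_t$, and indices are taken modulo $L$. The abstract state at this boundary consists of $n\ge2$ *registers*,

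$$z\in Z_t=\Sigma_{t,1}\times\dots\times\Sigma_{t,n},$$

with explicitly listed finite alphabets. Among them is a fact bit $k_a$ for each ground atom $a$. The other registers can hold entities, a rule index or scratch values.

The update $H_t:Z_t\to Z_{t+1}$ is given by one decision tree per output register, each node of which branches on an input register. Applying a ground Horn rule, looking up a premise under a stored substitution and incrementing a counter all have trees of polynomial size. On the fact bits, the specified update either does nothing or applies one ground rule.

**Codes and boxes.** The reference state of $z$ is a sum of one vector per register:

$$\chi_t(z)=\sum_{i=1}^n\chi_{t,i}(z_i),\qquad \mathcal Q_{t,r}(z)=\{x:\|x-\chi_t(z)\|_\infty\le r\}. \tag{1}$$

These vectors need not be aligned with coordinates. Following Anonymous (2027), facts are read from affine scores $\varphi_a(x)=v_a^\top x+b_a$ that are common to all boundaries and satisfy $\varphi_a(\chi_t(z))=2k_a-1$. This identity can be checked one register at a time.

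**Native operations.** After its gain is absorbed into the next matrix, RMS normalization with a positive stabilizer multiplies $x$ by

$$\lambda(x)=(1+\varsigma\|x\|_2^2)^{-1/2}.$$

Each sublayer has its own parameter $\varsigma\ge0$. A *read* is a function $\rho(x)=\lambda(x)(a^\top x+a')+a''$. A *unit of arity $p$* depends on $p$ reads $\boldsymbol\rho=(\rho_1,\dots,\rho_p)$, and a sublayer adds any number of units to the residual:

$$\phi(x)=\frac{P_0(\boldsymbol\rho)}{1+\sum_{l=1}^{p'}\exp P_l(\boldsymbol\rho)},\qquad F(x)=x+\sum_u w_u\,\phi_u(x). \tag{2}$$

Here $0\le p'\le p$, the $P_l$ are polynomials of degree at most two, and $w_u\in\mathbb R^d$. The vectors $a$ and $w_u$ are arbitrary.

This form includes biases, SiLU units $\rho/(1+e^{-\rho})$, and gated units $\rho_1\rho_2/(1+e^{-\rho_2})$. It also includes a softmax weight times a value coordinate, provided that the head has a bounded number of positions. A score against a cached key is one read, whereas a score against the live key requires a bounded head dimension. The sublayers in Theorem 5 of Anonymous (2027) have arity at most three.

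**Size and overlap.** All data are rational. The *size* $N$ bounds both the bit length of the instance and the absolute value of every number in it. The arity $p$ is fixed, and implicit constants may depend on it. The *overlap* at boundary $t$ is

$$\omega_t=\varsigma_t\sum_{i\ne i'}\max_{c,c'}|\langle\chi_{t,i}(c),\chi_{t,i'}(c')\rangle|. \tag{3}$$

It vanishes when different registers use orthogonal subspaces, or when there is no normalization.

## 3 QUADRATIC CERTIFICATES FROM COMMUTING REPRESENTATIONS

**Representations and certificates.** A *commuting representation of dimension $S$* of a function $f:\Sigma_1\times\dots\times\Sigma_n\to\mathbb R$ is an expression

$$f(z)=b^\top T_n(z_n)\cdots T_1(z_1)\,e, \tag{4}$$

where $b,e\in\mathbb R^S$ and the $S\times S$ matrices of different registers commute. A sum of $S$ rank-one tensors is the case of diagonal matrices. Write $\|f\|_\infty=\max_z|f(z)|$. Unmarked norms in this section are Euclidean or spectral.

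A *quadratic certificate* is a sequence of symmetric matrices $M=(M_0,\dots,M_n)$ such that

$$M_0\succeq ee^\top,\qquad M_i\succeq T_i(c)M_{i-1}T_i(c)^\top\quad(1\le i\le n,\ c\in\Sigma_i). \tag{5}$$

Its value is $\operatorname{val}(M)=(b^\top M_nb)^{1/2}$. Checking it takes $1+\sum_i|\Sigma_i|$ tests of positive semidefiniteness.

**Theorem 1 (Approximation by quadratic certificates).** *Every quadratic certificate for* (4) *satisfies $\operatorname{val}(M)\ge\|f\|_\infty$. For every $\epsilon>0$, there is one with*

$$\operatorname{val}(M)\le S^{\lceil\log_2n\rceil}\|f\|_\infty+\epsilon. \tag{6}$$

*For rational data, a rational certificate satisfying* (6) *can be computed deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

The factor in (6) does not depend on the magnitudes of the terms. A function that is small only through extensive cancellation therefore still has a small certificate.

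Conditions such as (5) are standard quadratic Lyapunov conditions. Their dual evaluates $f$ at noncommuting matrices, as in the Haagerup norm of operator space theory (Pisier, 2003); Gribling & Laurent (2019) give related semidefinite programs. Lemma 2 is also a standard estimate. The new step is Lemma 3, which uses that estimate to halve many matrix products simultaneously.

### 3.1 Separating matrix products in logarithmically many rounds

**Lemma 2 (One separation).** *For real square matrices $A_1,B_1,\dots,A_S,B_S$ of a common size,*

$$\Big\|\sum_jA_jB_j\Big\|\le S\,\Big\|\sum_jA_j\otimes B_j\Big\|.$$

*Proof.* By Auerbach's lemma, the span of the $A_j$ has a basis $A'_1,\dots,A'_{S'}$ of matrices of norm one whose coordinate functionals $\alpha_l$ have norm one. Here $S'\le S$. Extend these functionals to all matrices without increasing their norms.

Put $W=\sum_jA_j\otimes B_j$ and $B'_l=\sum_j\alpha_l(A_j)B_j$. The dual of the spectral norm is the nuclear norm, so $\alpha_l$ is a convex combination of functionals $A\mapsto x^\top Ay$ with unit vectors $x,y$. Hence $B'_l$ is a convex combination of matrices $(x^\top\otimes I)W(y\otimes I)$, and $\|B'_l\|\le\|W\|$. The claim follows from $\sum_jA_jB_j=\sum_lA'_lB'_l$. □

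**Lemma 3 (Simultaneous separation).** *Let $f$ have a commuting representation of dimension $S$. For any real square matrices $V_i(c)$ of a common size,*

$$\Big\|\sum_zf(z)\,V_1(z_1)\cdots V_n(z_n)\Big\|\le S^{\lceil\log_2n\rceil}\Big\|\sum_zf(z)\,V_1(z_1)\otimes\dots\otimes V_n(z_n)\Big\|. \tag{7}$$

*Proof.* By adding one-letter registers with identity matrices, assume $n=2^\ell$. For $0\le s\le\ell$, let $\mathcal P_s$ partition $\{1,\dots,n\}$ into $2^s$ consecutive intervals of equal length. Define

$$W_s=\sum_zf(z)\bigotimes_{I\in\mathcal P_s}\ \prod_{i\in I}V_i(z_i),$$

with each product taken in increasing order. The two matrices in (7) are $W_0$ and $W_\ell$.

Fix $s<\ell$. Split each $I\in\mathcal P_s$ into its left half $I^-$ and its right half $I^+$. Let $z^-$ collect the registers in all left halves, and let $z^+$ collect the others. Put

$$A(z^-)=\bigotimes_{I\in\mathcal P_s}\prod_{i\in I^-}V_i(z_i),\qquad B(z^+)=\bigotimes_{I\in\mathcal P_s}\prod_{i\in I^+}V_i(z_i).$$

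Then $W_s=\sum_zf(z)A(z^-)B(z^+)$. Up to a permutation of tensor factors, $W_{s+1}=\sum_zf(z)A(z^-)\otimes B(z^+)$.

The matrices in (4) commute, so those belonging to $z^-$ can be moved to the left. This gives $f(z)=\sum_{j=1}^Sf_j^-(z^-)f_j^+(z^+)$. Set

$$A_j=\sum_{z^-}f_j^-(z^-)A(z^-),\qquad B_j=\sum_{z^+}f_j^+(z^+)B(z^+).$$

Now $W_s=\sum_jA_jB_j$ and $\|W_{s+1}\|=\|\sum_jA_j\otimes B_j\|$. Lemma 2 gives $\|W_s\|\le S\|W_{s+1}\|$. Chaining these $\ell$ inequalities proves (7). □

Round $s$ splits $2^s$ products but pays the factor $S$ only once. The exponentially large matrices $W_s$ occur only in the analysis.

### 3.2 Proof of Theorem 1

*Proof.* For an assignment $z$, put $\xi_i=T_i(z_i)\cdots T_1(z_1)e$. Induction using (5) gives $\xi_i\xi_i^\top\preceq M_i$. Thus $f(z)^2\le b^\top M_nb$, which is the first assertion.

For the second assertion, fix $\eta>0$ and consider the semidefinite program

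$$\mathrm{opt}_\eta=\inf\Big\{b^\top M_nb+\eta\sum_{i=0}^n\operatorname{tr}M_i:\ M\text{ satisfies (5)}\Big\}. \tag{8}$$

It is bounded below by zero, and rapidly increasing multiples of the identity are strictly feasible. Strong duality therefore supplies multipliers $X_0\succeq0$ and $Y_{i,c}\succeq0$ for the constraints (5) with $\mathrm{opt}_\eta=e^\top X_0e$. Writing $X_i=\sum_cY_{i,c}$ for $i\ge1$, the dual constraints are

$$X_n=bb^\top+\eta I,\qquad X_{i-1}=\sum_cT_i(c)^\top Y_{i,c}T_i(c)+\eta I. \tag{9}$$

Let $R_i=X_i^{1/2}$. Each $R_i$ is invertible, and $\|\eta R_i^{-1}\|\le\sqrt\eta$.

For $1\le i\le n$, define two maps from $\mathbb R^S$ to $\bigoplus_{c\in\Sigma_i}\mathbb R^S$ by stacking blocks:

$$J_i=\big(Y_{i,c}^{1/2}R_i^{-1}\big)_c,\qquad E_i=\big(Y_{i,c}^{1/2}T_i(c)\big)_c.$$

Let $\Pi_{i,c}$ be the orthogonal projection onto summand $c$. Then

$$J_i^\top J_i=I,\qquad E_i=\sum_c\Pi_{i,c}J_iR_iT_i(c),\qquad X_{i-1}=E_i^\top E_i+\eta I.$$

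The last identity shows that $O_i=R_{i-1}^{-1}E_i^\top$ satisfies $O_iO_i^\top\preceq I$. Similarly, $u=R_n^{-1}b$ has norm at most one. Define the contractions $V_i(c)=O_i\Pi_{i,c}J_i$. Multiplying the equations (9) on the left by $R_n^{-1}$ and $R_{i-1}^{-1}$ gives

$$R_n=ub^\top+\eta R_n^{-1},\qquad R_{i-1}=\sum_cV_i(c)R_iT_i(c)+\eta R_{i-1}^{-1}.$$

Repeated substitution yields

$$\Big\|R_0e-\sum_zf(z)\,V_1(z_1)\cdots V_n(z_n)\,u\Big\|\le\sqrt\eta\,\Xi, \tag{10}$$

where $\Xi=(n+1)\|e\|\prod_i\big(1+\sum_c\|T_i(c)\|\big)$. Indeed, each of the $n+1$ terms $\eta R_i^{-1}$ contributes at most $\sqrt\eta\,\Xi/(n+1)$.

It remains to bound the tensor version of the sum. It factors as

$$\sum_zf(z)\bigotimes_iV_i(z_i)=\Big(\bigotimes_iO_i\Big)\Big(\sum_zf(z)\bigotimes_i\Pi_{i,z_i}\Big)\Big(\bigotimes_iJ_i\Big).$$

The outer factors are contractions. The projections in the middle factor are mutually orthogonal, so that factor has norm $\|f\|_\infty$. Lemma 3 and (10) now give

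$$\sqrt{\mathrm{opt}_\eta}=\|R_0e\|\le S^{\lceil\log_2n\rceil}\|f\|_\infty+\sqrt\eta\,\Xi.$$

Choose $\eta$ with $\sqrt\eta\,\Xi\le\epsilon/2$. Any feasible point within $\epsilon^2/4$ of the optimum of (8) then satisfies (6). Appendix A verifies that such a point is computable in polynomial time. □

## 4 REFERENCE-STATE BOUNDS FROM NATIVE OPERATIONS

An *additive statistic* is a function $y(z)=\sum_iy_i(z_i)$. By (1), every linear function of a reference state is additive, however dense its coefficients are. A *reference expression* is a sum of decision trees with numerical leaves. Each coordinate of the required successor $\chi_{t+1}(H_t(z))$ is a reference expression.

**Lemma 4 (Building representations).** *A decision tree with $m$ leaves has a commuting representation of dimension $m$. A polynomial of degree at most $D$ in each of $q$ additive statistics has one of dimension $(D+1)^q$. Dimensions add under sums of functions. For fixed $q$, these representations are computable in time polynomial in the input length and $D$.*

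*Proof.* For sums, take block-diagonal matrices. The indicator of a leaf is a product of functions of single registers and has dimension one.

For a polynomial, let $\mathbf m(y)$ list the monomials $y^\alpha$ with $\alpha\in\{0,\dots,D\}^q$. The binomial theorem gives matrices $T(a)$ with $\mathbf m(y+a)=T(a)\mathbf m(y)$. They commute because $T(a)T(a')=T(a+a')$. Let $y_i(c)\in\mathbb R^q$ be the contribution of register $i$ to the statistics. Take $T_i(c)=T(y_i(c))$ and $e=\mathbf m(0)$, and let $b$ be the coefficient vector. □

**Theorem 5 (Verification without locality).** *Let $F$ be a sublayer of the form* (2) *and $\chi$ a code with overlap $\omega$. Let $G$ be a coordinate of $F$ or an entry of its Jacobian, and let $\psi$ be a reference expression. Put*

$$\zeta=\max_z|G(\chi(z))-\psi(z)|.$$

*For an instance of size $N$, a deterministic algorithm computes in time $N^{O(1)}$ a number $\bar\zeta$ such that*

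$$\zeta\le\bar\zeta\le N^{O(\log n)}(\zeta+\omega)+2^{-N}. \tag{11}$$

The proof is in Appendix B. Up to the overlap, each unit is an analytic function of a bounded number of additive statistics. A polynomial of degree $N^{O(1)}$ approximates it with exponentially small error, and this error remains negligible after multiplication by the factor in (6).

When $\psi$ is a local expression, $\zeta$ is the remainder for which equation (9) of Anonymous (2027) requires a certified bound. Theorem 5 supplies that bound for arbitrary weights. Local errors can still be evaluated exactly, so only the unexplained remainder incurs the factor in (11). The method also applies to continuous inputs.

**Corollary 6 (Shallow networks on solid boxes).** *Let $G:\mathbb R^n\to\mathbb R$ be a linear combination of units with $\varsigma=0$, and put $\zeta=\max_{x\in[-1,1]^n}|G(x)|$. A number between $\zeta$ and $N^{O(\log n)}\zeta+2^{-N}$ is computable in time $N^{O(1)}$.*

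For example, this approximates the worst-case difference between any two SiLU networks with one hidden layer.

## 5 INVARIANT NEIGHBORHOODS AND LOGICAL CONSEQUENCES

Group the cycle of sublayers into consecutive *blocks* of length at most $h$. Attention followed by a feed-forward sublayer has $h=2$. The *defect* $\delta$ of an instance is the largest of the following quantities, over all boundaries $t$ and states $z\in Z_t$:

- the overlap $\omega_t$;
- the reference error $\|F_t(\chi_t(z))-\chi_{t+1}(H_t(z))\|_\infty$;
- the absolute entries of $DF_t(\chi_t(z))$, when $F_t$ ends a block.

A small defect means that each sublayer performs its declared update and that each block ends by correcting perturbations. It places no condition on individual units, and it is not given to the verifier.

**Theorem 7 (Certification of every accurate instance).** *There are a constant $C$ and a deterministic algorithm, running in time $N^{O(1)}$, that either rejects or returns radii $r_t\ge N^{-Ch}$, with the following properties.*

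1. *If it returns radii, then for all $t$ and $z\in Z_t$,*
$$F_t(\mathcal Q_{t,r_t}(z))\subseteq\mathcal Q_{t+1,r_{t+1}}(H_t(z)). \tag{12}$$
*On these boxes, every fact score has the correct sign and magnitude at least $1/2$.*
2. *It returns radii whenever $\delta\le N^{-C(h+\log n)}$.*

*Proof.* Appendix B.1 gives an explicit $K=N^{O(1)}$ such that, on all boxes of radius one and for every output coordinate $j$,

$$\sum_l|\partial_lF_{t,j}|\le K,\qquad\sum_{l,l'}|\partial_l\partial_{l'}F_{t,j}|\le K.$$

Enlarge $K$ so that $K\ge\max\{1,\max_a\|v_a\|_1\}$, and put $r=(2K)^{-2h}$. If boundary $t$ is preceded by $s<h$ sublayers of its block, set $r_t=(2K)^sr$. Every radius is then at most $(2K)^{-h-1}$.

Apply Theorem 5 to every coordinate of every reference error. Apply it also, with $\psi=0$, to every Jacobian entry of the last sublayer of each block. Use a sufficiently large fixed power of $N$ as the size parameter, so that the last term of (11) is at most $r/(8d)$. Return the radii if all computed bounds are at most $r/(4d)$, and reject otherwise.

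Suppose that the radii are returned, and let $x\in\mathcal Q_{t,r_t}(z)$. If $F_t$ does not end a block, the distance from $F_t(x)$ to the required reference state is at most

$$r/4+Kr_t\le2Kr_t=r_{t+1}.$$

If $F_t$ ends a block, Taylor's theorem bounds this distance by

$$r/4+(r/4)\,r_t+Kr_t^2\le3r/4<r_{t+1}.$$

This proves (12). A fact score differs from its reference value by at most $Kr_t\le1/2$.

Finally, each computed bound is at most $N^{O(\log n)}\delta+r/(8d)$. Since $r=N^{-O(h)}$, the second assertion holds for a sufficiently large $C$. □

**Every horizon.** By induction, a run that starts in a certified box follows the specified updates indefinitely. Theorem 6 of Anonymous (2027) then applies. From initial facts $\Gamma$, every represented fact lies in the Horn closure of $\Gamma$. If there are $n_{\rm at}$ atoms and each ground rule is selected in every window of $B$ steps, the closure is reached within $B(n_{\rm at}-|\Gamma|)$ steps. Both estimates in the proof leave room for an additional error of $r/4$ per coordinate after every sublayer.

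**A single pass.** If the $L$ sublayers are executed only once, no correction is needed. Taking $r=(2K)^{-2L-2}$ and $r_t=(2K)^tr$ for $0\le t\le L$, the first estimate in the proof applies throughout. The algorithm then succeeds whenever the overlaps and reference errors are at most $N^{-O(L+\log n)}$.

**Accepted instances.** Every ground Horn program has instances that meet the condition of Theorem 7. Use one sublayer per rule, with the smooth refresh of Anonymous (2027, Section 4.2), gain $\kappa$ and $\varsigma=2^{-\kappa}$. Its defect is $N^{O(1)}e^{-\kappa/2}$, so a polylogarithmic gain suffices. The defect is continuous in the weights, so the condition also holds for all sufficiently close weights. No entry is required to vanish.

## 6 LIMITS OF EFFICIENT CERTIFICATION

Call an instance *unsound* if some run from a reference state comes to represent a fact outside the closure of its initial facts. A verifier with the first property in Theorem 7 must reject every unsound instance.

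**Theorem 8 (Hardness outside the hypotheses).** *In each of the following settings, it is NP-hard to distinguish unsound instances from instances satisfying the stated bound. This holds for the empty Horn program, with $h=2$ and $N$ polynomial in $n$.*

*(a) The model is that of Section 2, and $\delta\le n^{-C}$ for any fixed $C\ge1$. Here $N=n^{O(C)}$.*

*(b) One attention head may include polynomially many cached positions, and $\delta\le2^{-n}$.*

*(c) Two consecutive feed-forward sublayers count as one, with no code declared between them, and $\delta\le2^{-n}$.*

*(d) The overlap is omitted from the defect, and $\delta\le2^{-n}$.*

The reductions are in Appendix C. In these settings no sound polynomial-time verifier accepts all accurate instances unless P = NP. Polynomial-size, efficiently checkable certificates for all of them would imply NP = coNP.

By part (a), a defect of $N^{-c}$ is insufficient for some absolute $c>0$. For blocks of bounded length, the accuracy needed for polynomial-time certification therefore lies between $\Omega(\log N)$ and $O(\log N\log n)$ bits. Part (c) shows what the interpretation contributes: omitting one intermediate code makes certification hard even at exponentially small error.

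## 7 VERIFICATION SCOPE AND CONCLUSION

For the sublayers considered here, an accurate interpretation at every boundary is enough for an efficient proof of correctness at every horizon. The verifier does not need to know how the hidden units divide the work or why their errors cancel.

The result is asymptotic. Its polynomial running time has a large exponent, and we make no claim that a pretrained checkpoint satisfies its accuracy or attention hypotheses. The interpretation must be supplied and must be accurate on the whole product of register values. Whether a prompt initializes the model inside the certified boxes, and whether the output projection reports the query bit, are separate checks. A rejection proves that the defect exceeds the threshold, but it does not exhibit an offending state. We leave open whether such a state can be found efficiently, and whether the factor in Theorem 1 can be reduced to a polynomial in $S$ and $n$.

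## A COMPUTING A RATIONAL CERTIFICATE

We use the following consequence of the ellipsoid method (Grötschel et al., 1988; de Klerk & Vallentin, 2016, Theorem 1.1). Suppose that the feasible set of a rational semidefinite program contains a known ball of radius $r_0$ and lies in a concentric ball of radius $r_1$. Then a rational feasible point within $\epsilon'$ of the optimum is computable in time polynomial in the input length, $\log(r_1/r_0)$ and $\log(1/\epsilon')$.

The logarithm of $\Xi$ is polynomially bounded, so $\eta$ in (8) can be chosen with polynomially many bits. Choose integers of polynomial bit length satisfying

$$\mu_0\ge\|e\|^2+2,\qquad\mu_i\ge(\mu_{i-1}+1)\max_c\|T_i(c)\|^2+2.$$

The Frobenius ball of radius one about $(\mu_0I,\dots,\mu_nI)$ satisfies (5). Let $\Theta$ be an upper bound of polynomial bit length for the objective on this ball. Add the constraint that the objective is at most $\Theta$, which leaves the optimum unchanged.

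Every feasible $M_i$ is positive semidefinite, and now $\sum_i\operatorname{tr}M_i\le\Theta/\eta$. The feasible set therefore lies in a ball whose radius has polynomially many bits. The quoted result applies with $\epsilon'=\epsilon^2/4$ and completes the proof of Theorem 1. □

## B POLYNOMIAL APPROXIMATION OF THE NATIVE OPERATIONS

### B.1 Analytic bounds

A unit can be written as $\phi(x)=\Phi(y_0,\dots,y_p)$, where $y_0=\varsigma\|x\|_2^2$ and $y_l=a_l^\top x$ for $l\ge1$. On every box of radius one, these arguments lie in

$$Y=[0,B]\times[-B,B]^p,\qquad B=N^{O(1)}.$$

Consider the complex points within distance $\tau\le1/2$ of $Y$ in each coordinate. There $(1+y_0)^{-1/2}$ is holomorphic, and both it and its derivative are bounded. Hence the functions $P_l(\boldsymbol\rho)$ and their first derivatives are bounded by $N^{O(1)}$, independently of $\tau$. These functions are real on $Y$. For a suitable $\tau=N^{-O(1)}$, their imaginary parts are therefore at most one in absolute value. Each exponential in (2) then has positive real part, so the denominator has modulus at least one.

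Thus $\Phi$ is holomorphic and bounded by $N^{O(1)}$ on this neighborhood. Cauchy's estimates bound its derivatives of order at most two by $N^{O(1)}$ on the neighborhood of width $\tau/2$. The chain rule and a sum over at most $N$ units give the constant $K$ used in Theorem 7. All exponents depend only on $p$.

### B.2 Approximating polynomials

Suppose that a function on $[-1,1]$ is holomorphic and bounded by $A$ in the Bernstein ellipse of parameter $\varrho>1$. Its Chebyshev interpolant of degree $D$ then has error at most $4A\varrho^{-D}/(\varrho-1)$. The interpolation operator has norm $O(\log D)$ (Trefethen, 2013, Theorems 8.2 and 15.2).

After rescaling $Y$, this applies in each variable to $\Phi$ and its first partial derivatives, with $\varrho=1+\Omega(\tau/B)$. Interpolating one variable at a time gives uniform error $N^{O(1)}(\log D)^p\varrho^{-D}$ on $Y$. Degree $D=N^{O(1)}$ therefore achieves error $2^{-3N-1}$.

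The interpolation nodes and the function values can be computed to polynomially many bits in polynomial time. Rounding the coefficients gives rational polynomials with error at most $2^{-3N}$.

### B.3 Proof of Theorem 5

*Proof.* We may assume that $N$ exceeds a fixed constant. A coordinate of $F$ equals $x_j+\sum_uw_{u,j}\Phi_u$. A Jacobian entry equals

$$\partial_{j'}F_j=\mathbf 1\{j=j'\}+\sum_uw_{u,j}\Big(2\varsigma x_{j'}\,\partial_0\Phi_u+\sum_{l=1}^pa_{u,l,j'}\,\partial_l\Phi_u\Big).$$

At $x=\chi(z)$, each coordinate of $x$ and each $y_l$ with $l\ge1$ is an additive statistic. By (3), $y_0$ differs by at most $\omega$ from the additive statistic

$$\tilde y_0=\varsigma\sum_i\|\chi_i(z_i)\|_2^2.$$

Choose $B$ large enough that $\tilde y_0\in[0,B]$ as well.

Replace $y_0$ by $\tilde y_0$, and replace each $\Phi_u$ and each of its partial derivatives by its polynomial from Appendix B.2. After subtracting $\psi$, we obtain a function $f$ such that

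$$|G(\chi(z))-\psi(z)-f(z)|\le\beta:=K_0\,\omega+2^{-2N}\quad\text{for all }z.$$

Here $K_0=N^{O(1)}$ is an explicit bound supplied by Appendix B.1.

The function $f$ is a sum of decision trees and of polynomials in at most $p+2$ additive statistics each. By Lemma 4, it has a rational commuting representation of dimension $S=N^{O(1)}$. Put $\ell=\lceil\log_2n\rceil$. Theorem 1, with the square root rounded upward, gives a rational number $U$ such that

$$\|f\|_\infty\le U\le S^\ell\|f\|_\infty+2^{-2N}.$$

Return $\bar\zeta=U+\beta$. Then

$$\zeta\le\bar\zeta\le S^\ell(\zeta+\beta)+\beta+2^{-2N}.$$

Since $S^\ell=N^{O(\log n)}=2^{O(\log^2N)}$, this implies (11). □

### B.4 Proof of Corollary 6

*Proof.* Appendix B.2 gives a polynomial $P$ within $2^{-2N}$ of $G$ on the box. It is a sum of polynomials in at most $p$ linear forms each, and it has degree at most $D'=N^{O(1)}$ in every coordinate.

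Take a rational grid in $[-1,1]$ that contains the endpoints and has spacing at most $1/(nD'^2)$. Markov's inequality states that $\|q'\|_\infty\le D'^2\|q\|_\infty$ for a polynomial $q$ of degree at most $D'$ on this interval. The maximum of $|q|$ on the grid is thus at least $(1-1/(2n))\|q\|_\infty$. Applying this to one coordinate at a time shows that the maximum of $|P|$ on the box is at most twice its maximum on the product grid.

Treat the coordinates as registers whose alphabet is the grid. Lemma 4 and Theorem 1 give a bound $U$ for $P$ on the product grid, as in Appendix B.3. Return $2U+2^{-2N}$. □

## C PROOF OF THEOREM 8

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance consists of $m\le n^3$ triples on $n-1$ Boolean variables, and we may assume that $n$ is large. For triple $l$, let $\nu_l(k)\in\{-1,0,1,2\}$ be the number of its true variables minus one. A *solution* is an assignment for which every $\nu_l$ vanishes.

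**Common construction.** Use one fact for each variable and one query fact. The program is empty, the updates are identities, and the code is $\chi(k)=2k-\mathbf 1$. Put $\kappa=n^2$ and, unless stated otherwise, $\varsigma=2^{-n^2}$. Call a quantity *negligible* if it is $2^{-\Omega(n^2)}$. With this $\varsigma$, the overlap is negligible, and so is the effect of normalization on all values and derivatives below.

We use the refresh gate of Anonymous (2027),

$$C_\kappa(y)=\frac{\operatorname{SiLU}(\kappa(2y+1))-\operatorname{SiLU}(\kappa(2y-1))}{\kappa}-1.$$

For $|y|\ge3/4$, both $C_\kappa(y)-\operatorname{sign}(y)$ and $C_\kappa'(y)$ are negligible. For an integer $y$, the expression $\frac12\big(C_\kappa(2y+1)-C_\kappa(2y-1)\big)$ therefore equals $\mathbf 1\{y=0\}$ up to negligible error.

The single block has two sublayers. The *test* adds $2g$ to the query coordinate, where $g$ is specified below. The *refresh* maps each fact coordinate to $x_j-\lambda x_j+C_\kappa(\lambda x_j)$. Its reference error and its Jacobian at reference states are negligible.

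In every case, $g$ is negligibly close to one at a solution. If a solution exists, the run that starts there with a false query makes the query true, so the instance is unsound. If no solution exists, the defect is at most $2\max_k|g|$ plus a negligible term. It remains to construct $g$.

**(a) Inverse-polynomial accuracy.** We use polynomial fingerprinting. Choose a prime $\pi$ between $4mn^C$ and $8mn^C$. For $u\in\{0,\dots,\pi-1\}$, let $\ell_u(k)$ be the affine form obtained by reducing the coefficients of $\sum_lu^{l-1}\nu_l(k)$ modulo $\pi$ into $\{0,\dots,\pi-1\}$. Its values are integers in $[0,n\pi)$. Up to negligible error, one SiLU sublayer computes

$$g(k)=\frac1\pi\sum_{u=0}^{\pi-1}\sum_{j=0}^{n-1}\mathbf 1\{\ell_u(k)=j\pi\}.$$

At a solution, $g=1$. At any other assignment, $\sum_lu^{l-1}\nu_l(k)$ is a nonzero polynomial in $u$ over $\mathbb F_\pi$ of degree less than $m$. Hence $g\le m/\pi\le n^{-C}/4$. The instance has size $n^{O(C)}$.

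**(b) One large head.** Include one cached position with score zero and value one. For every triple and each of its five violating patterns, include a position with value zero and score $\kappa(s-5/2)$, where $s$ counts the variables that agree with the pattern. These scores are affine in $x$, so fixed keys realize them. Let $g$ be the output of the head.

At a solution, all the added scores are at most $-\kappa/2$, and $1-g$ is negligible. At any other assignment, some score equals $\kappa/2$, and $g$ is negligible.

**(c) One uninterpreted boundary.** Add a coordinate with reference value zero. A first feed-forward sublayer writes $\sum_l\mathbf 1\{\nu_l\ne0\}$ into it. A second one subtracts this coordinate and takes $g$ to be the indicator that it was zero. These two sublayers form the test. The refresh also subtracts the added coordinate, so its Jacobian remains negligible.

**(d) An overlapping code.** Append the coordinates $\nu_1(k),\dots,\nu_m(k)$ to the code. It still has the form (1), and

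$$\|\chi(k)\|_2^2=n+\sum_l\nu_l(k)^2.$$

Give the test the parameter $\varsigma=1$. Then $\lambda=(n+1)^{-1/2}$ at a solution, and $\lambda\le(n+2)^{-1/2}$ elsewhere. Some read $\rho=a'\lambda+a''$ with rational coefficients of size $O(n^{3/2})$ is at least one in the first case and at most minus one in the second. Take $g=(1+C_\kappa(\rho))/2$.

The refresh subtracts each appended coordinate and replaces it by the corresponding affine function of the gates $C_\kappa(\lambda x_j)$. Its reference error and Jacobian are again negligible. □
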